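# Uniformly Conservative Exploration When Episodes Have Hidden Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniformly conservative exploration limits the harm done in any one episode, and learns by stitching together short experiments from many episodes. Stitching presumes that the individuals behind different episodes are interchangeable. We ask what can be learned when each individual has one of $M$ hidden types. Let $\eta$ be the per-episode budget, $\Delta$ the most that one deviation from the baseline can cost, and $H$ the horizon. For ergodic types and long episodes, we prove that sublinear regret can be guaranteed if and only if $\eta\ge(2M-1)\Delta$. Above this threshold, two types already raise the minimax regret over $N$ episodes from $N^{1/2}$ to $N^{2/3}$, even for budgets proportional to $H\Delta$. The worst-case coefficient of $N^{2/3}$ is $(H\Delta/\eta)^{4M/3}$, up to logarithms and a power of $H$ that does not depend on $M$. The upper bound rests on a stitching inequality that holds around every history-dependent baseline and has the optimal exponent.

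## 1 INTRODUCTION

When reinforcement learning is used to choose treatments, each episode is a patient, and the cost of exploration should not fall heavily on any one of them. Xu et al. (2023) formalize this as *uniformly conservative exploration*. Along every rollout, the losses relative to a pessimistic, continually retrained baseline must sum to at most a budget $\eta$. No single patient can then carry a long experiment. Their algorithm suspends the experiment when the budget runs out, and resumes it when a later patient reaches the same state.

This works because patients in the same state are assumed to respond alike. Suppose instead that half of the patients always respond to a drug and half never do. A real patient's outcomes all agree, but a rollout stitched from two patients contains both outcomes half of the time. Stitching destroys the correlation that makes personalized treatment worthwhile. We therefore ask:

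> *If patients differ in ways the state does not record, when can small experiments on many patients replace a large experiment on one, and at what cost?*

Mixture models suggest a candidate answer, since a mixture of $M$ distributions is determined by groups of $2M-1$ samples (Vandermeulen and Scott, 2015). However, a conservative agent cannot choose where to sample. It must wait for the baseline to reach the relevant states, and whether this happens in time depends on the hidden type. The completed experiments thus come from a distorted population. Kwon et al. (2024) identify this obstacle for latent MDPs and avoid it by switching among exploratory policies, which may deviate from the baseline at every step.

We show that waiting suffices. The distortion hides at most half of the difference between any two candidate populations, however close they are, so it leaves no error floor. Our contributions are as follows.

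- We prove a stitching inequality. Experiments with $K$ deviations from any baseline determine the rollout distribution of every policy, with errors amplified by order $(H/K)^{2M-1}$ (Theorem 4.2).
- We show that $(2M-1)\Delta$ is the exact budget threshold for sublinear regret (Theorems 4.4 and 5.1).
- We show that the optimal rate above the threshold is $N^{2/3}$ for every $M\ge2$, with nearly matching dependence on the budget (Theorems 4.4 and 5.2). The rate returns to $N^{1/2}$ if the constraint need only hold in expectation within each episode (Proposition 5.3).

## 2 PROBLEM FORMULATION

**Preliminaries.** There are $S$ states, $A$ actions, a finite outcome set $\mathcal O$, a fixed initial state, and a horizon $H\ge2$. Taking action $a$ in state $s$ produces an observed outcome $o$. The reward, which lies in $[0,1]$, and the next state are known functions of $(s,a,o)$. Letting $o$ be the pair of reward and next state recovers the usual tabular model.

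A *type* is a kernel $P(o\mid s,a)$. A *population* $\theta=(w_j,P_j)_{j\le M}$ is a distribution over at most $M$ types, where $M$ is known. Each episode draws a fresh type from the true population $\theta^*$ and keeps it, unobserved, for all $H$ steps. This is a latent MDP (Kwon et al., 2021). Throughout,
$$d=2M-1.$$

A policy $\pi$ maps each within-episode history $h$ to an action. We write $\mathbb P^\pi_\theta$ for the law of its rollout and $V_\theta^\pi$ for its expected return. We write $V^\pi(h)$ and $Q^\pi(h,a)$ for its expected remaining reward under $\theta^*$, given $h$ and given $(h,a)$ respectively.

**Regret.** In episode $k$, the agent draws a policy $\pi^k$ based on the earlier rollouts. With $V^*=\max_\pi V^\pi_{\theta^*}$, the regret is
$$\rho=\mathbb E\sum_{k=1}^N\big(V^*-V^{\pi^k}_{\theta^*}\big).$$

**Uniformly conservative exploration.** Baselines come from a class $\Pi$ that contains an optimal policy. Given a confidence set $\Theta_k$ built from all earlier episodes, the baseline is the pessimistic policy
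$$\bar\pi^k\in\arg\max_{\pi\in\Pi}\ \inf_{\theta\in\Theta_k}V_\theta^\pi. \tag{1}$$

**Definition 2.1** (Xu et al., 2023). An algorithm is *uniformly conservative* if, with probability at least $1-\delta$, every episode $k\le N$ satisfies
$$\sum_{t=1}^H\max\big\{V^{\bar\pi^k}(h_{k,t})-Q^{\bar\pi^k}(h_{k,t},a_{k,t}),\,0\big\}\le\eta. \tag{2}$$

**Assumptions.** We use the counterparts of the two assumptions of Xu et al.

**Assumption 2.2.** In every type and under every policy, the expected number of transitions needed to reach any state from any other is at most a known integer $\Upsilon\ge1$.

Let $\Theta$ be the set of populations that satisfy this assumption.

**Assumption 2.3.** For a known $\Delta$, we have $V^\pi(h)-Q^\pi(h,a)\le\Delta$ for every $\pi\in\Pi$, every possible history $h$, and every action $a$.

Xu et al. treat $M=1$ with $\eta=2\Delta$ and $H\ge2\Upsilon$. Constraint (2) is vacuous once $\eta\ge H\Delta$. We assume no separation between the types and no lower bound on their weights.

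## 3 ALGORITHM

The algorithm does not concatenate rollouts. It runs a short random experiment on each patient and combines the results through the likelihood.

**Scripts.** Fix an integer $L\ge1$. A *script* $\sigma$ is a list of $d$ state-action pairs, each repeated $L$ times, so it has $dL$ entries. The policy $\bar\pi\oplus\sigma$ works through these entries in order. If the current state is that of the next entry, it plays the entry's action and crosses the entry off. Otherwise, and after the list is finished, it plays the action that $\bar\pi$ prescribes for the actual history. An episode may end before its script does.

**Baseline construction.** Let $D=SA|\mathcal O|$ and
$$\ell=\log(2N/\delta)+M(D+1)\log\big(1+2N(M+DH)\big).$$
A rollout $\alpha$ has likelihood $p_\theta(\alpha)=\sum_jw_j\prod_tP_j(o_t\mid s_t,a_t)$. With $\Lambda_k(\theta)=\sum_{i<k}\log p_\theta(\alpha_i)$, we use in (1) the set
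$$\Theta_k=\Big\{\theta\in\Theta:\ \Lambda_k(\theta)\ge\sup_{\theta'\in\Theta}\Lambda_k(\theta')-\ell-1\Big\}.$$

**Overall algorithm.** Suppose that
$$\eta\ge d\Delta\qquad\text{and}\qquad H\ge80\,d\,\Upsilon\log(SAH). \tag{3}$$
Set
$$L=\min\Big\{\Big\lfloor\frac{\eta}{d\Delta}\Big\rfloor,\Big\lfloor\frac{H}{80d\Upsilon}\Big\rfloor\Big\}\ge1,\qquad \Gamma=2\big(3S^2A^2\lceil H/L\rceil\big)^d,\qquad B=4H\Gamma\sqrt\ell .$$

> **Algorithm 1: Scripted exploration**
>
> Set $N_0=\min\{N,\lceil(BN/\eta)^{2/3}\rceil\}$. For $k=1,\dots,N$:
> 1. Compute $\bar\pi^k$ by (1).
> 2. If $k\le N_0$, draw one of the $(SA)^d$ scripts $\sigma$ uniformly and run $\bar\pi^k\oplus\sigma$.
> 3. Otherwise, run $\bar\pi^k$.

## 4 THEORETICAL GUARANTEES

Let $e_i(\theta)$ be the mean of $\mathrm{TV}(\mathbb P_\theta^{\pi^i},\mathbb P_{\theta^*}^{\pi^i})$ over the draw of $\pi^i$, given the earlier episodes. Let $\mathcal E$ be the event that, for all $k\le N$,
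$$\theta^*\in\Theta_k\qquad\text{and}\qquad\sum_{i<k}e_i(\theta)^2\le16\ell\quad\text{for all }\theta\in\Theta_k. \tag{4}$$
Under any algorithm, $\mathcal E$ has probability at least $1-\delta/N$ (Appendix A.1).

We begin with the constraint.

**Theorem 4.1.** *Algorithm 1 satisfies (2) in every episode, with probability one.*

*Proof.* Steps that follow the baseline contribute zero. There are at most $dL$ other steps, each contributes at most $\Delta$, and $dL\Delta\le\eta$. ∎

Next, we show that scripts reveal the behavior of every policy.

**Theorem 4.2 (Stitching inequality).** *Let $L\ge1$ and $H\ge40d\Upsilon(L+\log(SAH))$. For all $\theta,\theta'\in\Theta$ and all policies $\pi,\bar\pi$,*
$$\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'})\le2\big(3SA\lceil H/L\rceil\big)^{d}\,\max_\sigma\mathrm{TV}\big(\mathbb P_\theta^{\bar\pi\oplus\sigma},\mathbb P_{\theta'}^{\bar\pi\oplus\sigma}\big).$$

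*Proof.* We use a lemma about mixtures of product distributions. A *source* $x$ assigns to each of finitely many *channels* $c$ a distribution $x_c$ on a finite alphabet. Let $\nu$ be the difference of two probability measures, each supported on at most $M$ sources, and call these sources the *atoms*. For a list of channels $\mathbf c=(c_1,\dots,c_T)$, define the signed measure
$$\nu_{\mathbf c}=\int x_{c_1}\otimes\dots\otimes x_{c_T}\,d\nu(x).$$
Let $\|\nu\|$ be the maximum of $|\nu_{\mathbf c}(E)|$ over all lists of length $d$ and all events $E$.

**Lemma 4.3.** *Let $E$ be an event on a list $\mathbf c$ of length $T$. Suppose $E$ has probability at most $\omega$ whenever at most $d$ coordinates are fixed arbitrarily and the others are drawn independently from atoms, where different coordinates may use different atoms. Then*
$$|\nu_{\mathbf c}(E)|\le\omega\,(3T)^d\,\|\nu\|.$$

The proof is in Appendix A.2. The bound does not involve the alphabet size, so a whole block of outcomes can serve as one coordinate. We apply it with two kinds of blocks.

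*Step 1: scripts that always finish.* Take the channels to be the state-action pairs, and let a type $P$ emit $L$ independent outcomes from $P(\cdot\mid s,a)$ on channel $(s,a)$. Let $\varepsilon$ be the resulting value of $\|\nu\|$ for $\nu=\theta-\theta'$. It is the largest total variation distance that a script would reveal if all its entries were played.

A *row* contains one independent outcome for every state-action pair. Let $\varepsilon_n$ be the total variation distance between the laws, under $\theta$ and $\theta'$, of $n$ rows drawn from one random type. Lemma 4.3 with $\omega=1$ gives
$$\varepsilon_n\le(3SA\lceil n/L\rceil)^d\,\varepsilon. \tag{5}$$
A rollout of $\pi$ is a function of $H$ rows, obtained by reading row $t$ at step $t$. Hence $\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'})\le\varepsilon_H$. It remains to show that $\varepsilon$ is at most twice the maximum in the theorem.

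*Step 2: scripts that may not finish.* Choose a script $\sigma$, and an event $E$ about its $dL$ outcomes, that attain $\varepsilon$. Now use a single channel that emits a block of $2\Upsilon$ rows. For this channel, $\|\nu\|=\varepsilon_{2d\Upsilon}$.

Take $T=2\lceil H/(2\Upsilon)\rceil\le2H$ blocks. Run $\bar\pi\oplus\sigma$ on the first $H$ rows, and then use one further row for each entry that has not been played. Every entry reads a fresh row whose position is determined by the earlier rows. Given the type, the $dL$ outcomes are therefore independent and distributed as in Step 1. Let $F$ be the event that the script finishes within $H$ steps. Then
$$\varepsilon=|\nu_{\mathbf c}(E)|\le\mathrm{TV}\big(\mathbb P_\theta^{\bar\pi\oplus\sigma},\mathbb P_{\theta'}^{\bar\pi\oplus\sigma}\big)+|\nu_{\mathbf c}(E\setminus F)|, \tag{6}$$
because $E\cap F$ is an event about the actual rollout.

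We bound the last term by Lemma 4.3. The episode contains $b=\lfloor H/(2\Upsilon)\rfloor$ full blocks. If at most $d$ blocks are fixed, then at least $b-d$ of these are free, and each free block is drawn from a single type. By Assumption 2.2 and Markov's inequality, an unfinished script advances during a free block with conditional probability at least $1/2$.

Let $Y$ count the free blocks in which it advances. Then $\mathbb E[2^{-Y}\mathbb 1_{F^c}]\le(3/4)^{b-d}$, and $Y<dL$ on $F^c$. So we may take $\omega=2^{dL}(3/4)^{b-d}$. Using (5) with $n=2d\Upsilon\le H$,
$$|\nu_{\mathbf c}(E\setminus F)|\le\omega\,(6H)^d(3SAH)^d\varepsilon=2^{dL}(24SAH^2)^d(3/4)^b\,\varepsilon .$$
The hypothesis on $H$ gives $b\ge19d(L+\log(SAH))$, so $(3/4)^b\le e^{-5dL}(SAH)^{-5d}$. The last term of (6) is thus at most $\varepsilon/2$, and the theorem follows. ∎

The exponent $d$ cannot be lowered (Appendix B.4). Finally, we bound the regret.

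**Theorem 4.4.** *Under (3), Algorithm 1 has regret*
$$\rho\le2\eta^{1/3}(BN)^{2/3}+2B\sqrt N+2H+\eta .$$
*For fixed $M,S,A,|\mathcal O|$, the leading term is*
$$\tilde O\Big(\eta^{1/3}H^{2/3}\big(\Upsilon+H\Delta/\eta\big)^{(4M-2)/3}N^{2/3}\Big).$$

*Proof.* By (3) and the choice of $L$, Theorem 4.2 applies. It holds for every baseline, and each script has probability $(SA)^{-d}$. So in every scripted episode $i$,
$$\max_\pi\mathrm{TV}(\mathbb P_\theta^\pi,\mathbb P_{\theta^*}^\pi)\le\Gamma e_i(\theta).$$
Suppose $n\ge1$ scripted episodes precede episode $k$. On $\mathcal E$, (4) gives $|V_\theta^\pi-V_{\theta^*}^\pi|\le B/\sqrt n$ for all $\pi$ and all $\theta\in\Theta_k$. With $\pi^*\in\Pi$ optimal,
$$V_{\theta^*}^{\bar\pi^k}\ge\inf_{\Theta_k}V_\theta^{\bar\pi^k}\ge\inf_{\Theta_k}V_\theta^{\pi^*}\ge V^*-B/\sqrt n .$$

By telescoping, $V_{\theta^*}^{\bar\pi^k}-V_{\theta^*}^{\pi^k}$ is the expected sum of the differences inside (2). It is at most $\eta$ when $k\le N_0$ and zero afterwards. The first baseline and the failure of $\mathcal E$ each add at most $H$ to the regret. Therefore
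$$\rho\le2H+N_0\eta+2B\sqrt{N_0}+(N-N_0)B/\sqrt{N_0}.$$
Substituting $N_0$ proves the first claim. The second follows from $\lceil H/L\rceil\le320d(\Upsilon+H\Delta/\eta)$. ∎

## 5 LOWER BOUNDS

Let $\delta\le1/8$. The lower bounds hold for the baseline (1) built from *any* sets that contain $\theta^*$ for all $k$ with probability at least $1-\delta$. The instances satisfy Assumptions 2.2 and 2.3, with $S=\Upsilon=1$, $A=2$, $|\mathcal O|=3$, and $M$ types.

**Theorem 5.1.** *Let $\Delta\le1/4$ and $\eta<(2M-1)\Delta$. There are $c,C>0$, depending only on $M$ and $\eta/\Delta$, such that if $H\Delta\ge C$, then every uniformly conservative algorithm has $\rho\ge c\Delta HN-H$ on some instance.*

**Theorem 5.2.** *Let $M\ge2$. There are $c,C>0$, depending only on $M$, such that if $C/H\le\Delta\le\eta\le c$ and $N$ is sufficiently large, then every uniformly conservative algorithm has*
$$\rho\ge c\,\eta^{(7-4M)/3}(\Delta N)^{2/3}$$
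*on some instance.*

To compare this with Theorem 4.4, take $\Delta=C/H$ and write $r=H\Delta/\eta$. For large $H$, both theorems apply to every budget from $(2M-1)\Delta$ to a constant fraction of $H\Delta$. Up to logarithms and constants depending on $M$, they place the minimax regret between
$$\eta^{1/3}H^{-2/3}\,r^{(4M-6)/3}N^{2/3}\qquad\text{and}\qquad\eta^{1/3}H^{2/3}\,r^{(4M-2)/3}N^{2/3}.$$
The ratio of these bounds is at most $H^{8/3}$ for every $M$.

The exponent $2/3$ comes from the pathwise form of (2), as the next result shows (proof in Appendix B.3).

**Proposition 5.3.** *Suppose we require only that the expected return of episode $k$, given the past, is at least $V_{\theta^*}^{\bar\pi^k}-\eta$, where $\eta\le H$. Then some algorithm has $\rho\le16(H^2/\eta)\sqrt{\ell|\Pi|N}+H(|\Pi|+1)$.*

**Instances.** The standard action has the known reward $(1+\lambda)/2$ and always has outcome $0$. The other action, called a *pull*, has an outcome $o\in\{-1,0,1\}$ and reward $(1+o)/2$. Its *excess* over the standard action is $(o-\lambda)/2$. We use two kinds of types, and write $\mu$ for the mean outcome of a pull.

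- A *Bernoulli type* gives outcome $1$ with probability $\mu$, and $0$ otherwise.
- The *noisy type* gives each of $\pm1$ with probability $q$, and has $\mu=0$.

Let $\pi^0$ be the policy that never pulls. Its value is $v_0=H(1+\lambda)/2$ in every population.

The class $\Pi$ consists of all fixed action sequences and all *stopping policies*. A stopping policy pulls unless some prefix of the string of earlier pull outcomes lies in a given set. Under any policy, the number of pulls $\tau$ is a stopping time of the outcomes, so Wald's identity gives
$$V_\theta^\pi=v_0+\tfrac12\mathbb E[\tau(\mu-\lambda)]. \tag{7}$$
Hence $\Pi$ contains an optimal policy. One deviation from a policy in $\Pi$ changes the expected number of pulls by at most one in each type. So Assumption 2.3 holds whenever all types have $|\mu-\lambda|\le2\Delta$.

We use two lemmas, proved in Appendix B. The first reduces the problem to testing.

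**Lemma 5.4.** *Let $\theta_0,\theta_1$ be populations, let $K\ge0$ be an integer, and let $(K+1)\gamma>\eta$. Suppose that:*

1. *under $\theta_0$ every policy that pulls has value below $v_0$, and under $\theta_1$ some policy has value at least $v_0+g$, where $g>0$;*
2. *given any earlier outcomes in the episode, each of the first $K+1$ pulls has mean excess at most $-\gamma$ under $\theta_0$, and each of the first $K$ has mean excess at most $0$ under $\theta_1$;*
3. *for each of the first $K$ pulls, the conditional law of the outcome under $\theta_0$ has KL divergence at most $I$ from that under $\theta_1$.*

*Then every uniformly conservative algorithm has $\rho\ge\min\{Ng/4,\ \gamma/(2I)\}-H$ on $\theta_0$ or on $\theta_1$.*

The second says that a group of responders is worth finding.

**Lemma 5.5.** *Let $\kappa\le1$. Suppose $\lambda$ and all Bernoulli means lie in $[0,b\kappa]$, and some type of weight $w$ has $\mu\ge\lambda+\kappa$. If the noisy type is present, suppose $\lambda\le q$. Then $V^*\ge v_0+w\kappa H/8$ whenever $\kappa H\ge C(b,w)$.*

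**Matching moments.** For $u\ge0$, let $J_u$ be the adjacency matrix of a path on $m$ vertices, with $u$ added to the last diagonal entry. Let $G_u$ be the spectral measure of $J_u+2\,\mathrm{Id}$ at the first vertex, so that
$$\int x^j\,dG_u=\big((J_u+2\,\mathrm{Id})^j\big)_{11}.$$
It has three properties.

- It has $m$ atoms, all in $[0,u+4]$. Each has positive weight, since no eigenvector of $J_u$ vanishes at the first vertex.
- Its largest atom is at least $u+2$, which is the last diagonal entry of $J_u+2\,\mathrm{Id}$.
- Its moments of order at most $2m-2$ do not depend on $u$. Indeed, a closed walk from the first vertex needs $2m-1$ steps to use the loop at the last.

*Proof of Theorem 5.1.* Take $m=M$, $\lambda=2\Delta$, and $\kappa=4\Delta/(u+4)$, where $u>4$ is chosen below. Let $\theta_0$ and $\theta_1$ consist of Bernoulli types with $\mu=\kappa x$, for $x\sim G_0$ and $x\sim G_u$ respectively. All means lie in $[0,4\Delta]$, so Assumption 2.3 holds.

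Under $\theta_0$, every type has $\mu\le4\kappa$. Every pull therefore has mean excess at most $-\gamma$, where $\gamma=\Delta(u-4)/(u+4)$. Choose $u$ so that $(2M-1)\gamma>\eta$, and set $K=2M-2$. The first $K$ outcomes have the same law in both populations, because that law depends only on the first $K$ moments. Thus $I=0$.

Under $\theta_1$, the largest mean is at least $(u+2)\kappa\ge\lambda+\kappa$. Lemma 5.5 gives $g\ge4c\Delta H$ for a suitable $c$, and Lemma 5.4 completes the proof. ∎

*Proof of Theorem 5.2.* We construct a near tie between $\pi^0$ and a personalized policy that the budget forbids the agent to try. Set
$$m=M-1,\quad p=2M-3,\quad\kappa=\tfrac25\Delta,\quad K=\lceil\eta/\kappa\rceil,\quad q=\tfrac1{4K},\quad\beta=64K\kappa .$$
Then $\beta\le128\eta\le1$ when $c\le1/128$, and $16\kappa=\beta q$. For $u\in[0,4]$, let $\theta(u)$ give weight $7/8$ to the noisy type, and weight $1/8$ to Bernoulli types with $\mu=\kappa x$, $x\sim G_u$. These means are at most $8\kappa\le q$.

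*The near tie.* Let $\phi(u)$ be the maximum of $\mathbb E[\tau\mu]/\mathbb E[\tau]$ under $\theta(u)$, over stopping times $1\le\tau\le H$. We have $\phi(0)\le4\kappa$. By (7) and Lemma 5.5 with $\lambda=5\kappa$, we have $\phi(4)>5\kappa$ when $C$ is large.

Clip $\phi$ to $[4\kappa,5\kappa]$, and divide $[0,4]$ into $n\ge2$ equal intervals. Across one of them, say $[u,u']$, the clipped function increases by at least $\kappa/n$. Let $\lambda$ be the midpoint of its two values there, so that
$$\phi(u)<\lambda\le\phi(u')-\kappa/(2n).$$
Put $\theta_0=\theta(u)$ and $\theta_1=\theta(u')$. By (7), condition 1 of Lemma 5.4 holds with $g=\kappa/(4n)$. Assumption 2.3 holds because $|\mu-\lambda|\le5\kappa=2\Delta$.

*Every affordable pull is costly.* An outcome $-1$ reveals the noisy type. Consider any other string $y$ of at most $K$ outcomes, with $j$ ones. Its likelihood is at most $q^j$ under a Bernoulli type, and at least $q^j(1-2q)^K\ge q^j/2$ under the noisy type. The Bernoulli types thus have posterior weight at most $2/9$, and the posterior mean of $\mu$ is at most $2\kappa$. Since $\lambda\ge4\kappa$, condition 2 holds with $\gamma=\kappa$.

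*Every affordable pull reveals little.* Let $\delta_i=\kappa^i\int x^i\,d(G_u-G_{u'})$, which vanishes for $i<p$. The two matrices defining these moments have norm at most $8$ and differ in norm by $4/n$. Hence, for all $i$,
$$|\delta_i|\le\kappa^i\,i\,8^{i-1}\cdot4/n\le(16\kappa)^i/n. \tag{8}$$
Combining these facts gives $|\delta_i|\le\xi q^i$ for all $i$, where $\xi=\beta^p/n\le1/2$.

Expanding $\mu^j(1-\mu)^{|y|-j}$ shows that the probabilities of $y$ under $\theta_0$ and $\theta_1$ differ by at most $\frac18\xi q^j(1+q)^K\le\xi q^j/4$. Both are at least $7q^j/16$, so their ratio is within $\xi$ of one. Strings that contain $-1$ have ratio exactly one.

It follows that the conditional probabilities of the next outcome have ratio within $4\xi$ of one. The outcomes $\pm1$ each have conditional probability at most $q\le1/4$. Bounding KL divergence by $\chi^2$ divergence, we obtain
$$\mathrm{KL}\le2q(4\xi)^2+2(8q\xi)^2\le16\xi^2/K=:I.$$

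*Conclusion.* Since $\kappa K\ge\eta$, Lemma 5.4 gives
$$\rho\ge\min\Big\{\frac{N\kappa}{16n},\ \frac{\eta n^2}{32(128\eta)^{2p}}\Big\}-H.$$
Take $n=\lceil(N\kappa\eta^{2p-1})^{1/3}\rceil$. For large $N$, both terms are at least a constant depending on $M$ times $\eta^{(1-2p)/3}(\kappa N)^{2/3}$. Since $1-2p=7-4M$, the theorem follows. ∎

## 6 CONCLUSION

With $M$ hidden types, small experiments can replace a large one exactly when each patient can afford $2M-1$ deviations. Learning is then possible but slower. The agent may have to evaluate a nearly optimal policy without being allowed to run it, and this raises the regret to $N^{2/3}$.

The threshold, the exponent of $N$, and the exponent in the stitching inequality are sharp. The coefficient of $N^{2/3}$ is determined only up to a factor $H^{8/3}$, on instances with $\Delta$ of order $1/H$, and we have not optimized the dependence on $S$ and $A$. Our horizon condition is stronger than that of Xu et al. by a factor of order $M\log(SAH)$. The guarantees are statistical, and we do not claim that the baseline (1) can be computed efficiently.

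## References

- A. Antos, G. Bartók, D. Pál, and C. Szepesvári (2013). Toward a classification of finite partial-monitoring games. *Theoretical Computer Science*.
- R. Bradt, S. Johnson, and S. Karlin (1956). On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics*.
- S. Chen and A. Moitra (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta (2020). Conservative exploration in reinforcement learning. arXiv:2002.03218.
- G. Golub and J. Welsch (1969). Calculation of Gauss quadrature rules. *Mathematics of Computation*.
- P. Kergin (1980). A natural interpolation of $C^K$ functions. *Journal of Approximation Theory*.
- J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor (2021). RL for latent MDPs: regret guarantees and a lower bound. arXiv:2102.04939.
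- J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor (2023). Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594.
- J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni (2024). RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.
- D. Li, R. Huang, C. Shen, and J. Yang (2023). Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. arXiv:2306.06265.
- Q. Liu, A. Chung, C. Szepesvári, and C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- C. Micchelli (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain Journal of Mathematics*.
- Y. Rabani, L. Schulman, and C. Swamy (2014). Learning mixtures of arbitrary distributions over large discrete domains. arXiv:1212.1527.
- R. Vandermeulen and C. Scott (2015). On the identifiability of mixture models from grouped samples. arXiv:1502.06644.
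- Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári (2016). Conservative bandits. arXiv:1602.04282.
- W. Xu, J. Y. Ma, K. Xu, H. Bastani, and O. Bastani (2023). Uniformly conservative exploration in reinforcement learning. *AISTATS*. arXiv:2110.13060.

## A Proofs for Section 4

### A.1 High probability event

This is the standard bracketing argument for likelihood confidence sets (see Liu et al., 2022). Round every weight and kernel entry of $\theta$ up to a multiple of $\zeta=1/(2N(M+DH))$, and let $\bar p\ge p_\theta$ be the resulting likelihood. There are at most $(1+1/\zeta)^{M(D+1)}$ such functions. Over the rollouts of any policy, each has total mass at most
$$(1+M\zeta)(1+D\zeta)^H\le1+1/N.$$

Write $p=p_{\theta^*}$. Let $h_i^2$ be the sum of $(\sqrt{\bar p}-\sqrt p)^2$ over the rollouts of $\pi^i$, averaged over the draw of $\pi^i$. Given the past, the ratio $Z_i=\bar p(\alpha_i)/p(\alpha_i)$ satisfies
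$$\mathbb E Z_i\le e^{1/N},\qquad\mathbb E\sqrt{Z_i}\le e^{(1/N-h_i^2)/2}.$$
Apply Ville's inequality to the two resulting supermartingales, and take a union bound over $\bar p$. With probability at least $1-\delta/N$, for all $\bar p$ and all $k\le N$,
$$\sum_{i<k}\log Z_i\le\ell+1,\qquad\sum_{i<k}h_i^2\le2\ell+1-\sum_{i<k}\log Z_i .$$

The first inequality gives $\theta^*\in\Theta_k$. If $\theta\in\Theta_k$, then $\sum_{i<k}\log Z_i\ge-\ell-1$, so $\sum_{i<k}h_i^2\le3\ell+2$. By Cauchy–Schwarz, $e_i(\theta)\le\frac12\sqrt6\,h_i+\frac1{2N}$. Hence $\sum_{i<k}e_i(\theta)^2\le9\ell+7\le16\ell$. ∎

### A.2 Proof of Lemma 4.3

We use Kergin interpolation (Kergin, 1980) in the form given by Micchelli (1980). For a polynomial $g$ on a Euclidean space and points $x^0,\dots,x^d$, not necessarily distinct, define
$$\mathcal Kg(x)=\sum_{j=0}^d\int_{\Sigma_j}\nabla^jg\Big(\sum_{i=0}^jz_ix^i\Big)[x-x^0,\dots,x-x^{j-1}]\,dz .$$
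Here $\Sigma_j=\{z\ge0:\sum_{i=0}^jz_i=1\}$ carries the uniform measure of mass $1/j!$. Then $\mathcal Kg(x^i)=g(x^i)$ for every $i$.

List the atoms as $x^0,\dots,x^d$, which is possible because $d+1=2M$. Let $g(x)=(x_{c_1}\otimes\dots\otimes x_{c_T})(E)$. Then
$$\nu_{\mathbf c}(E)=\int g\,d\nu=\int\mathcal Kg\,d\nu.$$

Fix $y$ in the convex hull of the atoms. By the product rule, $\nabla^jg(y)[x-x^0,\dots,x-x^{j-1}]$ is a sum, over ordered tuples of distinct coordinates $t_1,\dots,t_j$, of
$$\int f\,d\bigotimes_{i=1}^j(x-x^{i-1})_{c_{t_i}} . \tag{9}$$
Here $f(o_1,\dots,o_j)$ is the probability of $E$ when coordinate $t_i$ is fixed to $o_i$ and the others are drawn independently from $y$. Drawing a coordinate from $y$ amounts to drawing it from an independently chosen atom. The hypothesis therefore gives $0\le f\le\omega$.

Expand (9) into $2^j$ terms. Up to sign, each is the integral of a function with values in $[0,\omega]$, not depending on $x$, against a product of at most $d$ of the distributions $x_c$. Writing that function as an integral of indicators shows that the $\nu$-integral of the term is at most $\omega\|\nu\|$ in absolute value. There are $j!\binom Tj$ tuples and $\Sigma_j$ has mass $1/j!$, so
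$$|\nu_{\mathbf c}(E)|\le\omega\|\nu\|\sum_{j=0}^d\binom Tj2^j\le\omega\|\nu\|(1+2T)^d\le\omega\|\nu\|(3T)^d.\qquad∎$$

## B Proofs for Section 5

### B.1 Proof of Lemma 5.4

*Halt* the interaction just before the agent first makes a $(K+1)$st pull within an episode. Let $X$ be the total number of pulls in the halted interaction.

Under $\theta_0$, whenever $\theta_0\in\Theta_k$, every policy in $\Pi$ other than $\pi^0$ has pessimistic value below $v_0$. So $\bar\pi^k=\pi^0$. Against this baseline, $K+1$ pulls contribute at least $(K+1)\gamma>\eta$ to (2). Halting therefore has probability at most $2\delta\le1/4$ under $\theta_0$.

Each episode has nonnegative expected regret given the past, so we may discard the episodes that start after the halt. The rest of the halting episode has total excess at most $H$. By conditions 1 and 2, the regrets in the two populations satisfy
$$\rho_0\ge\gamma\,\mathbb E_0X-H,\qquad\rho_1\ge Ng\,\mathbb P_1(\text{no halt})-H.$$

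If $\mathbb E_0X\ge1/(2I)$, the first bound proves the lemma. Otherwise, the chain rule bounds the KL divergence between the halted interactions by $I\,\mathbb E_0X\le1/2$. Pinsker's inequality then gives $\mathbb P_1(\text{no halt})\ge3/4-1/2$, and the second bound proves the lemma. ∎

### B.2 Proof of Lemma 5.5

Let $\epsilon=w/(8b)$ and $n_0=\lceil4b/(\epsilon\kappa)\rceil$, which is at most $H$ when $\kappa H$ is large. Pull $n_0$ times, and continue to the end if at least $n_0(\lambda+\kappa/2)$ outcomes equal $1$. Stop at once on any outcome $-1$.

By Chebyshev's inequality, the count for a Bernoulli type deviates from its mean by $n_0\kappa/2$ or more with probability at most $\epsilon$. The contributions to $\mathbb E[\tau(\mu-\lambda)]$ are then as follows.

- The designated type contributes at least $w\kappa H/2$, and other types with $\mu\ge\lambda$ contribute at least zero.
- Bernoulli types with $\mu<\lambda$ contribute at least $-b\kappa(n_0+\epsilon H)$ in total.
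- The noisy type has $\mathbb E\tau\le1/q$, so it contributes at least $-1$.

The sum is at least $\frac38w\kappa H-b(4b/\epsilon+1)-1$. This exceeds $w\kappa H/4$ when $\kappa H$ is large, and (7) gives the claim. ∎

### B.3 Proof of Proposition 5.3

Let $\hat\pi^k$ maximize $\sup_{\Theta_k}V_\theta^\pi$ over $\Pi$. Play $\hat\pi^k$ with probability $\eta/H$, and $\bar\pi^k$ otherwise. This meets the weaker requirement.

On $\mathcal E$, both policies have suboptimality at most
$$W_k=\sup_{\Theta_k}V_\theta^{\hat\pi^k}-\inf_{\Theta_k}V_\theta^{\hat\pi^k}.$$
If $\hat\pi^k$ was also the optimistic policy in $n\ge1$ earlier episodes, then (4) gives $W_k\le8(H^2/\eta)\sqrt{\ell/n}$. Sum over $n$, and then over $\Pi$ by Cauchy–Schwarz. The first appearance of each policy costs at most $H$, as does the failure of $\mathcal E$. ∎

### B.4 Sharpness of Theorem 4.2

Take Bernoulli populations with $\mu=\kappa x$, for $x\sim G_0$ and $x\sim G_4$, where $m=M$ and $\kappa=C/H$. Let $\bar\pi=\pi^0$ and $K=dL\le1/(64\kappa)$. The moments agree below order $d$, and (8) holds with $n=1$. Every script therefore has total variation distance at most
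$$\sum_{i\ge d}\binom Ki2^i(16\kappa)^i\le2(32CK/H)^d.$$

Now let $\pi$ always pull, and consider the event of seeing at least $5C$ ones. By Chebyshev's inequality, its probability is $O(1/C)$ in the first population. In the second, it is at least $1-O(1/C)$ times the weight of the largest atom of $G_4$. For $C$ large in terms of $M$, the two rollout laws are a constant distance apart. An amplification of order $(H/L)^d$ is thus unavoidable. ∎

## C Further Discussions

**Related work on conservative exploration.** Wu et al. (2016) and Garcelon et al. (2020) constrain cumulative performance, and Li et al. (2023) constrain the expected return of each episode. The pathwise constraint, the retrained pessimistic baseline, and the use of stitching to satisfy the constraint are due to Xu et al. (2023). These works study a single environment and obtain square-root regret. Theorems 5.1 and 5.2 show that under the pathwise constraint, this rate does not survive even two hidden types.

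**Related work on mixtures and latent MDPs.** The number $2M-1$ is the known identifiability threshold for mixtures from grouped samples. Moment matching is the standard way to prove such lower bounds (Rabani et al., 2014; Vandermeulen and Scott, 2015).

The closest result to Lemma 4.3 is due to Kwon et al. (2023), who build on Chen and Moitra (2019). For types that share their transitions, they bound the distance between rollout laws by $(4HZ)^{2M-1}$ times the moment error, where $Z$ is the size of the reward alphabet. Lemma 4.3 has no alphabet factor, which permits blocking and yields the ratio $H/L$.

Kwon et al. (2024) allow type-dependent transitions, and prove an off-policy bound with $2M-1$ checkpoints and a coverage coefficient. Their exploration policies can deviate from a given baseline throughout the episode. Theorem 4.2 needs only a hitting-time bound, and every step outside the script follows an arbitrary given baseline.

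**Other borrowed ideas.** The family $G_u$ is the Jacobi-matrix construction of quadrature rules (Golub and Welsch, 1969). The function $\phi$ is the finite-horizon bandit index of Bradt et al. (1956). The exponent $2/3$ is familiar from partial monitoring, where comparing two good actions can require playing a bad one (Antos et al., 2013). Here the constraint itself creates that situation, by forbidding one of the two good policies.
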